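# The Exact Worst-Case Trade-off in Fixed-Budget Gaussian Best Arm Identification with Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget *best arm identification* (BAI) with $K$ Gaussian arms whose variances are known and may differ. For each $k=2,\dots,K$, we measure a strategy by its worst error exponent, relative to the squared smallest gap, over the instances in which at most $k$ arms contend for the top. We determine exactly which positive vectors of these $K-1$ guarantees an adaptive strategy can attain, for every $K$ and all variances. The answer is one inequality, computed from a scalar recursion and a one-dimensional convex minimization. We first prove a lower bound for all strategies. We then construct the *Floored-Rejects (FR)–Capped-Leader (CL) strategy*, which attains the bound without knowing the gaps. One point of the trade-off gives the best possible constant in the worst-case guarantee that Kato (2023) proves for the generalized Neyman allocation. Our constant is strictly better whenever $K\ge3$, by a factor that tends to two for many arms of equal variance.

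## 1 Introduction

In fixed-budget BAI, a decision-maker divides $T$ observations among $K$ arms and then names the arm believed to have the highest expected outcome (Audibert et al., 2010). Under a good design, the probability of a wrong answer decays exponentially in $T$. For two Gaussian arms, the Neyman allocation gives the best exponent (Neyman, 1934; Kaufmann et al., 2016). For three or more arms, no strategy is best on every instance (Degenne, 2023; Goldberger, 2026), so strategies are compared by worst-case criteria.

Kato (2023) finds the worst-case optimal design for unequal variances among strategies whose limiting allocation does not depend on the means. We find the optimal constant in that guarantee among all strategies. More generally, we determine exactly how protection against many close competitors trades off against accuracy when only a few arms are close.

## 2 Problem Setting

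There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$ so that their known standard deviations satisfy $\sigma_1\ge\dots\ge\sigma_K>0$.

**Potential outcomes.** Under an instance $P$, arm $a$ has outcomes $Y_{a,1},Y_{a,2},\ldots\sim\mathcal N(\mu_a,\sigma_a^2)$, and all outcomes are independent. Let $\mathcal P$ be the set of instances with a unique best arm $a^*(P)$. We write $\Delta_{(k)}(P)$ for the difference between the largest and the $k$-th largest mean. We set $\Delta(P)=\Delta_{(2)}(P)$ and $\Delta_{(K+1)}(P)=\infty$.

**Experiment and strategy.** In each of $T$ rounds, a strategy $\pi$ allocates an arm using the earlier observations. The $j$-th allocation of arm $a$ reveals $Y_{a,j}$. At the end, the strategy recommends an arm $\widehat a_T$. It may be randomized and may depend on $T$ and the variances.

**Probability of misidentification.** Following Komiyama et al. (2022), we use the exponent

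$$
\mathcal E^\pi(P)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_P\big(\widehat a_T\ne a^*(P)\big).
$$

**Worst-case metrics.** Let $\mathcal P_k(M)=\{P\in\mathcal P:\Delta_{(k+1)}(P)\ge M\Delta(P)\}$. For large $M$, these are the instances with at most $k$ contending arms. The contenders can be any of the arms. Define

$$
\Gamma_k(\pi)=\lim_{M\to\infty}\ \inf_{P\in\mathcal P_k(M)}\frac{2\,\mathcal E^\pi(P)}{\Delta(P)^2},\qquad k=2,\dots,K.
$$

The limit exists by monotonicity, and $\Gamma_2(\pi)\ge\dots\ge\Gamma_K(\pi)$. Since $\mathcal P_K(M)=\mathcal P$, the last number is the worst case over all instances.

A *profile* is a vector $\gamma$ with $\gamma_2\ge\dots\ge\gamma_K>0$. A strategy *attains* $\gamma$ if $\Gamma_k(\pi)\ge\gamma_k$ for every $k$.

**Notation.** For $n\in\mathbb R^K$ and $A\subseteq[K]$, let $n(A)=\sum_{a\in A}n_a$. "Lower bound" and "upper bound" refer to the probability of misidentification, so a lower bound limits the exponent from above.

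**Table 1.** Comparison of worst-case results for $K\ge3$ Gaussian arms. Here $H_1=\sum_{k=2}^K\Delta_{(k)}^{-2}$.

| Study | Variances | Normalization | Lower bound holds for | Result |
|---|---|---|---|---|
| Kato (2023) | Arbitrary | $\Delta^2$ | Invariant strategies | Exact within that class |
| Komiyama et al. (2022) | Equal | General | All strategies | A limit of optimization problems over functions |
| Imbens et al. (2025) | Equal | $\Delta^2$ | – | Improves on uniform allocation |
| Khair & Komiyama (2026) | Equal | $1/H_1$ | All strategies | At least $11/12$ of the optimum |
| This study | Arbitrary | $\Delta^2$, jointly for all $k$ | All strategies | Exact and explicit |

## 3 Open Questions about Worst-Case Optimal Strategies

### 3.1 Asymptotically Invariant Strategies

A strategy is *consistent* if its error probability tends to zero on every instance. It is *asymptotically invariant* if its expected allocation ratios converge to a limit that does not depend on the instance. Let

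$$
V^{\mathrm{GNA}}=\min_{w}\max_{a\ne b}\Big(\frac{\sigma_a^2}{w_a}+\frac{\sigma_b^2}{w_b}\Big),
$$

where $w$ ranges over positive probability vectors. The GNA-EBA strategy of Kato (2023) allocates according to the minimizer and recommends the empirical best arm.

Consider the instances whose gaps all lie in $[\underline\Delta,\overline\Delta]$. Theorem 4.3 of that paper shows that GNA-EBA has exponent at least $\underline\Delta^2/(2V^{\mathrm{GNA}})$ on them, for all $0<\underline\Delta\le\overline\Delta$. In our notation, this says $\Gamma_K\ge1/V^{\mathrm{GNA}}$. Theorem 4.1 there limits the worst-case exponent of consistent invariant strategies to $\overline\Delta^2/(2V^{\mathrm{GNA}})$. Corollary 4.5 there asserts that, for equal gaps, the same limit holds without invariance.

### 3.2 Elimination Strategies

For equal variances, Imbens et al. (2025) show that eliminating arms in batches improves on uniform allocation at every instance. Let $w_k$ be the budget share of the arm that is eliminated when $k$ arms remain. Their Section 3 guarantees the exponent $\frac{\Delta^2}{2\sigma^2}\min_k w_k\frac{k-1}{k}$. Optimizing this under $2w_2+w_3+\dots+w_K=1$ gives $\Delta^2/(2V^{\mathrm{BAE}})$, where

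$$
V^{\mathrm{BAE}}=\sigma^2\Big(K+1+\sum_{k=1}^{K-1}\frac1k\Big).
$$

Khair & Komiyama (2026) optimize the same kind of schedule for the $H_1$ normalization. Their bounds differ for every $K\ge3$, although the ratio tends to one.

### 3.3 Open Questions

Komiyama et al. (2022) express the minimax rate as a limit of optimization problems over allocation functions. They leave open the existence of a tractable strategy that is provably optimal. We address two questions left by these studies.

**Open question 1.** For arbitrary variances, what is the largest $\Gamma_K(\pi)$ over all strategies, and which explicit strategy attains it?

**Open question 2.** Which profiles can a single strategy attain?

## 4 Main Results: The Attainable Profiles with Matching Constants

Fix a profile $\gamma$. For $s\ge2\gamma_2$, put $S_1=b_1=s$. Define *quotas* $b_k$ and their partial sums $S_k$ by

$$
\frac1{b_k}+\frac1{S_{k-1}}=\frac1{\gamma_k},\qquad S_k=S_{k-1}+b_k\qquad(k=2,\dots,K).\tag{1}
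$$

The constant in our bounds is

$$
V(\gamma)=\min_{s\ge2\gamma_2}V(\gamma,s),\qquad V(\gamma,s)=\sigma_1^2b_2+\sigma_2^2b_1+\sum_{k=3}^K\sigma_k^2b_k.\tag{2}
$$

Note that the first two quotas are exchanged. Appendix B shows that $V(\gamma,s)$ is convex in $s$, that the minimum exists, and that $V$ is homogeneous of degree one. If $\sigma_1=\sigma_2$, the minimum is at $s=2\gamma_2$.

### 4.1 Worst-case Lower Bound

**Theorem 4.1 (Lower bound for all strategies).** *If some strategy attains the profile $\gamma$, then $V(\gamma)\le1$.*

The proof is in Appendix C. It needs only instances whose means lie in an arbitrarily short interval, so restricting attention to small gaps does not weaken the bound.

### 4.2 The FR-CL Strategy

The inputs are a profile $\gamma$ and a budget $T>K$. Take the quotas at a minimizer of (2), and put $\tau=(T-K)/V(\gamma)$. Ties in the rules below are broken by arm index.

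**Reading outcomes continuously.** For arm $a$, divide $[0,\infty)$ into left-closed *cells* of length $1/(\tau\sigma_a^2)$. Let $Y_a(t)=Y_{a,j}$ on the $j$-th cell. The strategy reads this function from left to right, and it allocates arm $a$ once each time it enters a new cell.

If arm $a$ has been read to *length* $n_a$, its *mean* is $m_a=n_a^{-1}\int_0^{n_a}Y_a(t)\,dt$ and its *current outcome* is $Y_a(n_a)$. The mean is continuous in $n_a$. Within a cell, it is strictly decreasing if the current outcome is below it, and nondecreasing otherwise.

**Caps.** Let $\mathrm{cap}(A)=S_{|A|}$, with $S_0=0$, except that $\mathrm{cap}(\{1\})=b_2$. A set $A$ is *tight* if $n(A)=\mathrm{cap}(A)$. An arm is *saturated* if it belongs to a tight set. Saturation can be checked by sorting the lengths.

**Allocation rule, Phase 1: Floored Rejects (FR).**

1. Read every arm to length $b_K$. Set aside an arm with the lowest mean, and call that mean the *floor* $\ell_K$.
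2. For $k=K-1,\dots,2$, read the $k$ remaining arms together, keeping their lengths equal. Stop as soon as this length is $b_k$ or their lowest mean equals $\ell_{k+1}$. Set aside an arm with the lowest mean, and call that mean $\ell_k$.

**Allocation rule, Phase 2: Capped Leader (CL).** All arms take part, including those set aside. While some arm is unsaturated, let the *level* $\lambda$ be the largest mean of an unsaturated arm, and let $\Lambda$ be the set of unsaturated arms with that mean. Take one of two steps.

- *Excursion.* If some $i\in\Lambda$ has current outcome at least $\lambda$, read $i$ alone and keep $\lambda$ fixed. Stop when $i$ is saturated, or when $m_i=\lambda$ and its current outcome is below $\lambda$.
- *Descent.* Otherwise, lower $\lambda$ continuously and read the arms of $\Lambda$ so that their means stay equal to $\lambda$. Stop when one of them is saturated or enters a new cell, or when $\lambda$ reaches the mean of another unsaturated arm.

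Any rounds left over are spent arbitrarily and ignored.

**Recommendation rule.** We keep a *champion* among the saturated arms. We update it whenever there are newly saturated arms, either at the end of Phase 1 or at the end of a step. The *challenger* $i$ is the arm that made the excursion, if the step was an excursion. Otherwise, it is a newly saturated arm with the largest mean. The first challenger becomes the champion.

A later challenger $i$ replaces the champion $u$ if and only if $m_u<m_i$, with one exception. To state it, suppose that the step was an excursion and $m_u\ge\lambda$, and define the following quantities.

- $q$ is the length of arm $i$ when the excursion began, and $e=n_i-q>0$.
- $x=\lambda$ and $y$ are the averages of $Y_i$ over $[0,q)$ and $[q,n_i)$.
- $\rho$ and $r$ are the total length and the length-weighted mean of the arms $a\notin\{i,u\}$ with $m_a\ge\lambda$. If there are none, $\rho=0$ and $r=\lambda$.

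Put

$$
R=q+\rho,\qquad z=\frac{qx+\rho r}{R},\qquad \eta=\min\Big\{\frac R{R+e},\frac q{n_u}\Big\},\qquad L=m_u-(1-\eta)y-\eta z.\tag{3}
$$

The exception occurs when, in addition, $n_u<n_i$. In that case $i$ replaces $u$ if and only if $L\le0$. The strategy recommends the final champion.

### 4.3 Probability of Misidentification of the FR-CL Strategy

**Theorem 4.2 (Upper bound).** *Let $\gamma$ be a profile and $\kappa=(\gamma_K/S_K)^3$. For every $T>K$, the FR-CL strategy uses at most $T$ rounds. For every $P\in\mathcal P$,*

$$
\mathbb P_P\big(\widehat a_T\ne a^*(P)\big)\le K\,T^{2K+2}\exp\Big(-\frac{T-K-1}{2V(\gamma)}\min_{2\le k\le K}\gamma_k\max\{\Delta(P),\kappa\Delta_{(k)}(P)\}^2\Big).
$$

*The bound also holds when the outcomes of each arm $a$ are only $\sigma_a^2$-sub-Gaussian.*

The proof is in Appendix D.

### 4.4 Worst-case Asymptotic Optimality

The two bounds match, which answers Open question 2.

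**Theorem 4.3 (Exact trade-off).** *For every $K\ge2$ and all variances, a profile $\gamma$ is attainable if and only if $V(\gamma)\le1$. In that case, the FR-CL strategy with input $\gamma$ attains it.*

*Proof.* Necessity is Theorem 4.1. For sufficiency, let $P\in\mathcal P_l(M)$ with $M\ge\kappa^{-1}\sqrt{\gamma_2/\gamma_K}$, and consider the minimum in Theorem 4.2. Each term with $k\le l$ is at least $\gamma_k\Delta^2\ge\gamma_l\Delta^2$. Each term with $k>l$ is at least $\gamma_K\kappa^2M^2\Delta^2\ge\gamma_l\Delta^2$. Hence $\Gamma_l\ge\gamma_l/V(\gamma)\ge\gamma_l$. ∎

For example, when $K=3$ and $\sigma_1=\sigma_2$, the attainable profiles are exactly those with

$$
4\sigma_1^2\gamma_2+\sigma_3^2\,\frac{4\gamma_2\gamma_3}{4\gamma_2-\gamma_3}\le1.
$$

The constant profile answers Open question 1. Write $V^*=V(1,\dots,1)$.

**Corollary 4.4 (Optimal worst-case constant).** *Over all strategies,*

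$$
\max_\pi\inf_{P\in\mathcal P}\frac{\mathcal E^\pi(P)}{\Delta(P)^2}=\frac1{2V^*},\qquad\text{and}\qquad V^*\le V^{\mathrm{GNA}}-\frac23\sum_{a=3}^K\sigma_a^2.
$$

*If all variances equal $\sigma^2$, then $V^*=\sigma^2S_K$, where $S_1=2$ and $S_k=S_{k-1}^2/(S_{k-1}-1)$. In this case $S_K=K+\log K+O(1)$ and $V^{\mathrm{GNA}}=2K\sigma^2$, and $V^*<V^{\mathrm{BAE}}$ for $K\ge3$.*

Another profile gives the exact cost of not knowing the number of contenders. Let $V_k^*$ be the constant $V^*$ computed for arms $1,\dots,k$ alone.

**Corollary 4.5 (Unknown number of contenders).** *Among strategies with $\Gamma_K>0$, the supremum of $\Gamma_k$ is $1/V_k^*$. The smallest $C$ for which one strategy has $\Gamma_k\ge1/(CV_k^*)$ for all $k$ is $C=V(1/V_2^*,\dots,1/V_K^*)$. It satisfies*

$$
1+\sum_{k=3}^K\frac{\sigma_k^2}{V_k^*}\ \le\ C\ \le\ 1+\frac43\sum_{k=3}^K\frac{\sigma_k^2}{V_k^*}.
$$

*For equal variances, $C=\log K+O(1)$.*

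Both corollaries are proved in Appendix E.

### 4.5 Discussion

**Comparison with Kato (2023).** On every class with gaps in $[\underline\Delta,\overline\Delta]$, FR-CL with the constant profile raises the guarantee from $\underline\Delta^2/(2V^{\mathrm{GNA}})$ to $\underline\Delta^2/(2V^*)$. It has the same inputs as GNA-EBA, and no strategy has a better constant on all these classes at once. For $K=2$, both $V^*$ and $V^{\mathrm{GNA}}$ equal $(\sigma_1+\sigma_2)^2$.

FR-CL is consistent. Therefore, Corollary 4.5 of that paper fails for every $K\ge3$ and every choice of variances, and its lower bound does need invariance. For equal variances, this already follows from Imbens et al. (2025).

**Table 2.** Constants for unit variances. The guaranteed exponent is $\Delta^2/(2V)$, so smaller is better.

| $K$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $V^{\mathrm{GNA}}$ | 4 | 6 | 8 | 10 | 20 |
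| $V^{\mathrm{BAE}}$ | 4 | 5.500 | 6.833 | 8.083 | 13.829 |
| $V^*$ (optimal) | 4 | 5.333 | 6.564 | 7.744 | 13.317 |

**Bernoulli outcomes.** Theorem 4.3 also holds for Bernoulli bandits, with every $\sigma_a$ replaced by $1/2$. The upper bound applies because outcomes in $[0,1]$ are $1/4$-sub-Gaussian. The lower bound is adapted at the end of Appendix C.

**Scope of the optimality.** Our metrics require one strategy to work at all gap sizes, as GNA-EBA does. We do not determine the best exponent of a strategy tuned to one given pair $(\underline\Delta,\overline\Delta)$. The polynomial factor in Theorem 4.2 is not optimized, and we make no claim about performance at small budgets.

## 5 Intuition behind the Bounds

This section is informal, and the proofs do not depend on it.

### 5.1 The Recursion

Suppose that the means decrease with the arm index and that each gap is far larger than the previous one. At the scale of arm $k$, arms $1,\dots,k-1$ look identical, and the later arms are too low to help. Ruling out arm $k$ then amounts to comparing it with the pooled mean of the earlier arms. That comparison has variance proportional to $1/n_k+1/n([k-1])$, which gives (1).

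### 5.2 Floors and Caps

An arm set aside at length $b_k$ has not yet been ruled out. It relies on observations of the higher arms that have not been drawn, and these help only if those arms stay above it. The floor keeps them there. If an arm reaches the floor early, the two arms are tied, and each can be used in the comparison for the other.

Phase 2 spends what was saved by stopping early. It reads only the leading unsaturated arms, so no arm falls below an arm that relies on it. The caps keep the spending from going to arms with large variances, where length is expensive.

One difficulty remains, because several arms may rise and stop at their caps. The pooled comparison need not rule out any of them. Lemma D.4 resolves this by also using the mean that the challenger had before it rose.

## 6 Conclusion

We characterized all positive worst-case profiles in fixed-budget Gaussian BAI with known, arbitrary variances, and we gave an explicit strategy for each. As special cases, we obtained the optimal replacement for the generalized Neyman constant and the exact cost of not knowing how many arms contend. Two extensions lie outside this study: guarantees that depend on the identity of the best arm, and unknown variances.

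## Appendix A. Related Work

**Lower bounds.** We use the change-of-measure lemma of Kaufmann et al. (2016). Testing one limiting allocation against many alternatives follows Komiyama et al. (2022, Theorem 1) and Degenne (2023, Theorem 3). Goldberger (2026) uses geometrically separated means, and Khair & Komiyama (2026) also use a hierarchy of alternatives. Our construction is of this type, with all the higher arms moved together by the optimal amount. The $\log K$ cost of adaptation in Corollary 4.5 is the phenomenon found, up to constants, by Carpentier & Locatelli (2016).

**Strategies.** Phase 1 modifies Successive Rejects (Audibert et al., 2010). Wang et al. (2023) and Imbens et al. (2025) compare a rejected arm with all survivors jointly, and Wang et al. also use data-dependent rejection times. Following the leader, with tied arms moving down together, is familiar from continuous-time bandits (Mandelbaum, 1987). Li et al. (2025) analyze greedy sampling in ranking and selection. The caps form a polymatroid in the sense of Edmonds (1970). Our additions are the floor rule, the use of these caps for unequal variances, and the comparison in Lemma D.4.

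**Other related work.** Kato (2024) studies a generalized Neyman allocation under small gaps. Hassidim et al. (2020) study the leading constant for PAC selection of a nearly best arm when the number of arms is large.

## Appendix B. Properties of the Quotas

Let $f_k(t)=t^2/(t-\gamma_k)$. This function is convex on $(\gamma_k,\infty)$ and increasing on $[2\gamma_k,\infty)$. For $k\ge2$, equation (1) gives

$$
b_kS_{k-1}=\gamma_kS_k,\qquad S_k=f_k(S_{k-1})=f_k(b_k),\qquad b_k>\gamma_k.\tag{4}
$$

Since $S_k$ increases and $\gamma_k$ does not, we have $b_1\ge2\gamma_2\ge b_2>b_3>\dots>b_K$. Since $S_2\ge4\gamma_2$, we also have

$$
b_k\le\tfrac43\gamma_k\qquad(k\ge3).\tag{5}
$$

Put $\sigma_{K+1}=0$ and $d_k=\sigma_k^2-\sigma_{k+1}^2\ge0$. Summation by parts gives

$$
\sum_a\sigma_a^2n_a=\sum_kd_k\,n([k]),\qquad V(\gamma,s)=d_1b_2+\sum_{k\ge2}d_kS_k=\sum_kd_k\,\mathrm{cap}([k]).\tag{6}
$$

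Each $S_k$ is convex and increasing in $s$, and $b_2$ is convex in $s$. Hence $V(\gamma,s)$ is convex, and it is increasing if $d_1=0$. The minimum exists because $V(\gamma,s)$ is continuous and at least $\sigma_2^2s$. Scaling $\gamma$ and $s$ together scales all quotas, so $V$ is homogeneous of degree one.

**Lemma B.1.** *$V(\gamma)$ is the minimum of $\sum_a\sigma_a^2n_a$ over $n\in(0,\infty)^K$ subject to*

$$
\frac1{n_k}+\frac1{n([k-1])}\le\frac1{\gamma_k}\qquad(k=2,\dots,K).\tag{7}
$$

*Proof.* The vector $(b_2,b_1,b_3,\dots,b_K)$ satisfies (7) and has cost $V(\gamma,s)$.

Conversely, (7) implies $n([k-1])>\gamma_k$ and $n([k])\ge f_k(n([k-1]))$. Let $s$ be the larger of $n_1$ and $\gamma_2n_1/(n_1-\gamma_2)$. Then $s\ge2\gamma_2$, and $b_2$ is the smaller of these two numbers. Hence $n_1\ge b_2$ and $n([2])\ge f_2(n_1)=S_2$. By induction and the monotonicity of $f_k$, we get $n([k])\ge S_k$ for all $k\ge2$. By (6), the cost is at least $V(\gamma,s)$. ∎

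## Appendix C. Proof of Theorem 4.1

Let $N_a(T)$ be the number of allocations of arm $a$. Lemma 1 of Kaufmann et al. (2016) states that, for instances $Q,P$ and any event $E$ determined by the experiment,

$$
\sum_a\mathbb E_Q[N_a(T)]\,\mathrm{KL}(Q_a,P_a)\ge\mathrm{kl}\big(\mathbb P_Q(E),\mathbb P_P(E)\big).\tag{8}
$$

Here $\mathrm{kl}$ is the Bernoulli divergence. The right side is at least $\mathbb P_Q(E)\log(1/\mathbb P_P(E))-\log2$.

Suppose that $\pi$ attains $\gamma$, and fix $\theta\in(0,1)$. By the definition of $\Gamma_k$, there is $B\ge2$ such that

$$
(1-1/B)^2\cdot2\,\mathcal E^\pi(P)\ge\theta\gamma_k\Delta(P)^2\qquad\text{for all }k\text{ and all }P\in\mathcal P_k(B-1).\tag{9}
$$

**The base instance.** Fix any $\delta>0$, and let $Q$ have means $\nu_a=-\delta B^{2a}$. Its best arm is arm 1. Since $\Gamma_K(\pi)>0$, we have $\mathbb P_Q(\widehat a_T=1)\to1$.

Choose a subsequence of budgets along which $\mathbb E_Q[N_a(T)]/(T\sigma_a^2)$ converges, for every $a$, to some $p_a\ge0$. Then $\sum_a\sigma_a^2p_a=1$.

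**The alternatives.** Fix $k\ge2$. Let $D=\delta B^{2k+1}$ and $\alpha=p_k/p([k])$, with $\alpha=0$ if $p([k])=0$. Define $P$ by

$$
\mu_a=\nu_a-\alpha D\ \ (a<k),\qquad\mu_k=\nu_k+(1-\alpha)D,\qquad\mu_a=\nu_a\ \ (a>k).
$$

For $a<k$, we have $\mu_k-\mu_a=D-(\nu_a-\nu_k)\in[(1-1/B)D,\,D]$. For $a>k$, we have $\mu_k-\mu_a\ge\nu_k-\nu_{k+1}\ge(B-1)D$. Thus arm $k$ is best, $\Delta(P)\ge(1-1/B)D$, and $P\in\mathcal P_k(B-1)$.

Apply (8) to $E=\{\widehat a_T=1\}$, which is an error under $P$. Dividing by $T$ and following the subsequence gives

$$
2\,\mathcal E^\pi(P)\le D^2\big\{p_k(1-\alpha)^2+p([k-1])\,\alpha^2\big\}.
$$

By (9), the expression in braces is at least $\theta\gamma_k$. In particular $p([k])>0$, and the expression equals $p_k\,p([k-1])/p([k])$.

This holds for every $k\ge2$. Therefore all $p_a$ are positive, and $n=p/\theta$ satisfies (7). Lemma B.1 gives $V(\gamma)\le1/\theta$. Letting $\theta\uparrow1$ completes the proof. ∎

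For Bernoulli bandits, add $1/2$ to all means and take $\delta$ small after fixing $B$. Near $1/2$, we have $\mathrm{kl}(v,v')\le(2+o(1))(v-v')^2$ uniformly. The argument thus goes through with $\sigma_a=1/2$, up to a factor that tends to one as $\delta\to0$.

## Appendix D. Proof of Theorem 4.2

Sections D.1–D.3 are deterministic and hold for all outcome sequences. They show that every arm except the recommended one is ruled out by a linear comparison. Section D.4 bounds the probability that the best arm is ruled out.

### D.1 The Structure of a Run

**Lemma D.1.** *Throughout the run, $n(A)\le\mathrm{cap}(A)$ for all $A$, and the set $F$ of saturated arms is tight. The run ends after finitely many steps and uses at most $T$ rounds.*

*Proof.* At the end of Phase 1, the sorted lengths are at most $b_2,b_2,b_3,\dots,b_K$, so all caps hold. In Phase 2, lengths change continuously and no arm of a tight set is read, so the caps continue to hold. By (6), the number of allocations is at most

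$$
\sum_a(\tau\sigma_a^2n_a+1)\le\tau V(\gamma)+K=T.
$$

Consider the increase in $\mathrm{cap}$ when an arm $a$ is added to a set $A$.

- If $A$ is empty, it is $b_2$ for $a=1$ and $b_1$ otherwise.
- If $|A|=1$, it is $b_1$ for $A=\{1\}$ and $b_2$ otherwise.
- If $|A|\ge2$, it is $b_{|A|+1}$.

For fixed $a$, this does not increase as $A$ grows, so $\mathrm{cap}$ is submodular. For tight sets $A$ and $A'$,

$$
n(A\cup A')+n(A\cap A')=\mathrm{cap}(A)+\mathrm{cap}(A')\ge\mathrm{cap}(A\cup A')+\mathrm{cap}(A\cap A').
$$

Hence $A\cup A'$ is tight, and so is $F$.

Each step of Phase 2 saturates an arm, enters a new cell, or only enlarges $\Lambda$. The first two events occur finitely often, and the third cannot occur $K$ times in a row. ∎

At the end of Phase 1, we set $\lambda=+\infty$ by convention. Let $G(v)=\{a:m_a\ge v\}$, using the current means.

**Lemma D.2.** *Consider the end of Phase 1 or the end of a step, with level $\lambda$. Let $v\le\lambda$, $g=|G(v)|$, $A=F\cap G(v)$ and $k=|A|$. If $k\ge2$, then:*

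1. *every arm of $G(v)$ already had length at least $b_g$ at the end of Phase 1;*
2. *$n(A)=S_k$, and $n_a\ge b_k$ for every $a\in A$.*

*Proof.* The level never increases, and an arm is read in Phase 2 only while its mean is at least the level. So every arm read in Phase 2 has had mean at least $v$ throughout that phase. It follows that $G(v)$ is the same set as at the end of Phase 1, and that the arms outside it have not been read since.

Let $a_l$ be the arm set aside when $l$ arms remained, and let $t_l\le b_l$ be its length then. Let $a_1$ be the last remaining arm. It ends Phase 1 with length $t_2$ and mean at least $\ell_2$. We have $t_2\ge\dots\ge t_K=b_K$. By continuity of the means and the stopping rule, $\ell_2\ge\dots\ge\ell_K$. Hence $G(v)=\{a_1,\dots,a_g\}$.

If $g<K$, then $\ell_g\ge v>\ell_{g+1}$. So the stage with $g$ arms did not stop at the floor, and $t_g=b_g$. This equality also holds if $g=K$. Part 1 follows.

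The set $F\setminus A$ consists of $j=|F|-k$ arms among $a_{g+1},\dots,a_K$. Since $k\le g$, their total length is at most

$$
b_{g+1}+\dots+b_{g+j}\le b_{k+1}+\dots+b_{k+j}=S_{k+j}-S_k.
$$

As $n(F)=S_{k+j}$, we get $n(A)\ge S_k$, and the cap gives equality. Finally, $n_a=S_k-n(A\setminus\{a\})\ge S_k-S_{k-1}=b_k$ for $a\in A$. ∎

### D.2 Certificates

At a given moment, the *blocks* are the intervals $[0,n_a)$ of the $K$ arms, where we allow the interval of one arm to be split in two. A block $I$ has length $|I|$ and average outcome $\overline Y_I$.

For a linear form $D=\sum_Ih_I\overline Y_I$, define $\|D\|^2=\sum_Ih_I^2/|I|$. Orthogonality refers to the corresponding inner product on coefficients. The *weight* of arm $a$ is the sum of $h_I$ over its blocks. A length-weighted mean of blocks with total length $\rho$ has squared norm $1/\rho$.

We call $D$ a *certificate of order $k$ against arm $j$* if:

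1. the weights sum to zero, arm $j$ has weight $1$, and all other weights are nonpositive;
2. at least $k-1$ arms have weight at most $-\kappa$;
3. $\|D\|^2\le1/\gamma_k$;
4. the value of $D$ is at most zero.

Put $\omega=\gamma_K/S_K$, so that $\kappa=\omega^3$. After Phase 1, every arm has length at least $b_K>\gamma_K$, and the total length is at most $S_K$. So any such length divided by a total of lengths is at least $\omega$.

**Lemma D.3.** *At the end of Phase 1 or of a step, suppose that $j$ is saturated, $m_j\le\lambda$, and another saturated arm has mean at least $m_j$. Then there is a certificate against $j$.*

*Proof.* Apply Lemma D.2 with $v=m_j$, and put

$$
D=m_j-\frac{\sum_{a\in A\setminus\{j\}}n_am_a}{S_k-n_j}.
$$

Then $D\le0$, and each arm of $A\setminus\{j\}$ has weight at most $-\omega$. Since $b_k\le n_j\le S_k-b_k$,

$$
\|D\|^2=\frac1{n_j}+\frac1{S_k-n_j}\le\frac1{b_k}+\frac1{S_{k-1}}=\frac1{\gamma_k}.\qquad∎
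$$

**Lemma D.4.** *Suppose that an excursion saturates arm $i$, and that there is a champion $u$ with $m_u\ge\lambda$. Then there is a certificate of order $g=|G(\lambda)|$ against the loser of their comparison.*

*Proof.* We use the notation of (3). By definition, $r\ge x$. When $\rho=0$, every term containing $r$ has coefficient zero. Put

$$
N=n(G(\lambda))=n_i+n_u+\rho,\qquad c=\min\{n_i,n_u\},\qquad Q=N-c.
$$

**Two inequalities.** Apply Lemma D.2 with $v=\lambda$. The set $A$ contains $i$ and $u$, so $b_k\le c\le N/2$. The lemma also gives $q\ge b_g$ and $N\ge S_k+(g-k)b_g$. By (4),

$$
cQ\ \ge\ b_k(N-b_k)\ \ge\ \gamma_kS_k+(g-k)b_kb_g\ \ge\ \gamma_g\{S_k+(g-k)b_k\}\ \ge\ \gamma_gS_g.
$$

Since $N\le S_g$, this gives

$$
\frac1c+\frac1Q\le\frac1{\gamma_g}.\tag{10}
$$

We claim also that

$$
\frac1q+\frac{\min\{1,q/c\}}Q\le\frac1{\gamma_g}.\tag{11}
$$

For $q\ge c$, this follows from (10). For $b_g\le q\le c$, it is equivalent to $\gamma_gf_g(q)\le cQ$. That inequality holds at $q=b_g$ because $f_g(b_g)=S_g$, and at $q=c$ by (10). Convexity of $f_g$ gives it in between.

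**Case 1: $n_i\le n_u$.** Here $c=n_i>q$ and $Q=n_u+\rho$. The form $\xi=m_i-x=e(y-x)/c$ gives weight zero to every arm. It is orthogonal to $m_i$, and $\|\xi\|^2=1/q-1/c$. Also $r+\xi\ge m_i$, since $r\ge x$. Define

$$
D_i=m_i-\frac{n_u}Qm_u-\frac\rho Q(r+\xi),\qquad D_u=m_u-\frac{n_u}Qm_i-\frac\rho Q(r+\xi).
$$

If $i$ loses, then $m_i\le m_u$, so $D_i\le0$. If $u$ loses, then $m_u<m_i$, so $D_u\le0$. In each form, the other $g-1$ arms of $G(\lambda)$ have weights at most $-\omega$, and these sum to $-1$.

Using $(\rho/Q)^2\le\rho/Q\le1-c/Q$, then $2-c/q\le q/c$, and then (11), we obtain

$$
\|D_i\|^2=\frac1c+\frac1Q+\frac{\rho^2}{Q^2}\Big(\frac1q-\frac1c\Big)\le\frac1q+\frac{2-c/q}Q\le\frac1q+\frac q{cQ}\le\frac1{\gamma_g}.
$$

Moreover,

$$
\|D_u\|^2-\|D_i\|^2=\Big(1-\frac{n_u^2}{Q^2}\Big)\Big(\frac1{n_u}-\frac1{n_i}\Big)\le0.
$$

So the form belonging to the loser is a certificate.

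**Case 2: $n_u<n_i$.** Here $c=n_u$, $Q=R+e$, and $\eta=\min\{R/Q,q/c\}\in[\omega,1)$. By (11),

$$
\frac{\eta^2}R\le\frac\eta Q\le\frac1{\gamma_g}-\frac1q.\tag{12}
$$

We first show that

$$
\|L\|^2=\frac1c+\frac{(1-\eta)^2}e+\frac{\eta^2}R\le\frac1{\gamma_g}.
$$

If $\eta=R/Q$, the middle expression equals $1/c+1/Q$, and (10) applies. Otherwise $\eta=q/c<1$. Since $e=n_i-q>c-q$, we then have $(1-\eta)^2/e\le(c-q)/c^2\le1/q-1/c$, and (12) applies.

In $L$, arm $i$ has weight $-\beta$, where $\beta=1-\eta\rho/R\in[q/R,1]$. Each $a\in G(\lambda)\setminus\{i,u\}$ has weight $-\eta n_a/R\le-\omega^2$. If $u$ loses, then $L\le0$, so $L$ is a certificate against $u$.

If $i$ loses, then $L>0$, and

$$
D=\frac{q\rho}R(x-r)-\gamma_g\beta L\le0.
$$

The weights of $D$ sum to zero, and arm $i$ has weight $H=q\rho/R+\gamma_g\beta^2$. The first term of $D$ is orthogonal to $z$, $y$ and $m_u$, and hence to $L$. Therefore

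$$
\|D\|^2=\frac{q\rho}R+\gamma_g^2\beta^2\|L\|^2\le H.
$$

Expanding $\beta^2$ and using $\rho/R=1-q/R$ gives

$$
H-\gamma_g=\frac\rho R\Big\{\gamma_g(1-\eta)^2+q-\gamma_g-\frac{\gamma_gq\eta^2}R\Big\},
$$

which is nonnegative by (12). Thus $\|D/H\|^2\le1/H\le1/\gamma_g$.

It remains to check the other weights of $D/H$. We have $H\le q+\gamma_g\le n_i+n_u\le S_K$. Arm $u$ has weight $-\gamma_g\beta/H\le-\omega^2$. By (4), $b_g-\gamma_g=b_g^2/S_g$. So each $a\in G(\lambda)\setminus\{i,u\}$ has weight

$$
-\frac{n_a}R\cdot\frac{q-\gamma_g\beta\eta}H\ \le\ -\omega\,\frac{b_g-\gamma_g}{S_K}\ \le\ -\omega^3.
$$

Hence $D/H$ is a certificate against $i$. ∎

### D.3 Every Other Arm Has a Certificate

**Lemma D.5.** *For every arm $j\ne\widehat a_T$, there is a certificate against $j$ at some moment of the run.*

*Proof.* Every arm is eventually saturated. Suppose first that $j$ is not the challenger at the update where it is newly saturated. Then $m_j\le\lambda$, and the challenger is saturated with mean at least $m_j$. Lemma D.3 applies.

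Otherwise, $j$ loses a comparison at some update, either as the challenger $i$ or as the champion $u$. There are three possibilities.

- The step was a descent. The loser has mean $\min\{m_i,m_u\}\le\lambda$, and Lemma D.3 applies.
- The step was an excursion and $m_u<\lambda$. Since $m_i\ge\lambda$, the loser is $u$, and Lemma D.3 applies.
- The step was an excursion and $m_u\ge\lambda$. Lemma D.4 applies. ∎

### D.4 The Probability Bound

Suppose that $\widehat a_T\ne a^*$. By Lemma D.5, there is a certificate $D=\sum_Ih_I\overline Y_I$ of some order $k$ against $a^*$. Let $\mu_I$ be the true mean of the arm of block $I$.

By condition 1, $\sum_Ih_I\mu_I$ is a convex combination of gaps, so it is at least $\Delta$. Among any $k-1$ suboptimal arms, one has gap at least $\Delta_{(k)}$. By condition 2, the sum is therefore also at least $\kappa\Delta_{(k)}$. Conditions 3 and 4 and the Cauchy–Schwarz inequality now give

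$$
\sum_I|I|(\overline Y_I-\mu_I)^2\ \ge\ W:=\min_{2\le l\le K}\gamma_l\max\{\Delta,\kappa\Delta_{(l)}\}^2.\tag{13}
$$

The blocks are random, so we reduce to a finite list of deterministic families. There are at most $K+1$ right endpoints, and each lies in a cell with index at most $T$. Mark these cells. The marked cells, together with the maximal runs of unmarked cells preceding them, form a family $\mathcal J$ of at most $2K+2$ disjoint intervals made of whole cells. There are at most $KT^{K+1}$ possible families.

Cut the blocks in (13) at the boundaries of the marked cells. By convexity of the square, this does not decrease the sum. Each resulting piece is either an entire run or part of a marked cell, on which the outcome is constant. Hence

$$
\sum_{J\in\mathcal J}Z_J^2\ge\tau W,\qquad Z_J=\sqrt{\tau|J|}\,(\overline Y_J-\mu_J).
$$

An interval $J$ of arm $a$ contains $\tau\sigma_a^2|J|$ outcomes. So for a fixed family, the $Z_J$ are independent and $1$-sub-Gaussian. If $Z'$ is an independent standard normal variable and $0\le t<1$, then

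$$
\mathbb E\exp(tZ_J^2/2)=\mathbb E\exp(\sqrt t\,Z'Z_J)\le\mathbb E\exp(tZ'^2/2)=(1-t)^{-1/2}.
$$

Take $t=1-1/T$. By Markov's inequality, each family has probability at most $T^{K+1}\exp(-t\tau W/2)$. Since $t(T-K)\ge T-K-1$, a union bound over the families proves Theorem 4.2. ∎

## Appendix E. Proofs of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** For $\theta>0$, a strategy has $\Gamma_K\ge\theta$ exactly when it attains $(\theta,\dots,\theta)$. By Theorem 4.3 and homogeneity, this is possible exactly when $\theta V^*\le1$.

For the comparison, let $w$ be the GNA allocation and put $n_a=V^{\mathrm{GNA}}w_a/\sigma_a^2$. Then $1/n_a+1/n_b\le1$ for all $a\ne b$. Let $t=\min\{2,\min_an_a\}\in(1,2]$ and $s=t/(t-1)\ge2$. All arms but one have $n_a\ge s$, and the remaining arm has $n_a\ge t$. Since $\sigma_1$ is largest, (5) gives

$$
V^{\mathrm{GNA}}\ \ge\ \sigma_1^2t+s\sum_{a\ge2}\sigma_a^2\ =\ V(\mathbf 1,s)+\sum_{a\ge3}\sigma_a^2(s-b_a)\ \ge\ V^*+\frac23\sum_{a\ge3}\sigma_a^2.
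$$

Now let all variances equal $\sigma^2$. Since $t+s\ge4$, the first inequality gives $V^{\mathrm{GNA}}\ge2K\sigma^2$, and uniform allocation gives equality. The minimizer in (2) is $s=2$, so $V^*=\sigma^2S_K$ with

$$
S_K=K+1+\sum_{k=1}^{K-1}\frac1{S_k-1}.
$$

We have $S_k\ge k+1$, strictly for $k\ge2$. Hence $S_K\le K+1+\sum_{k<K}1/k$, strictly for $K\ge3$. Substituting these two bounds gives $1/(S_k-1)=1/k+O(k^{-2}\log(k+1))$. Therefore $S_K=K+\log K+O(1)$. ∎

**Proof of Corollary 4.5.** Dropping the arms after $k$ in Lemma B.1 shows that $V(\gamma)\ge\gamma_kV_k^*$ and that $V_k^*$ is nondecreasing in $k$. By Theorem 4.1, every strategy with $\Gamma_K>0$ therefore has $\Gamma_k\le1/V_k^*$.

Conversely, take $\gamma_l=1$ for $l\le k$ and $\gamma_l=\varepsilon$ for $l>k$. By (5), $V(\gamma)\le V_k^*+\frac43\varepsilon\sum_a\sigma_a^2$. Applying Theorem 4.3 to $\gamma/V(\gamma)$ and letting $\varepsilon\to0$ gives the supremum. The formula for $C$ follows from Theorem 4.3 and homogeneity.

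The minimum of $\sigma_1^2b_2+\sigma_2^2b_1$ is $\gamma_2(\sigma_1+\sigma_2)^2=\gamma_2V_2^*$, reached at $s=\gamma_2(1+\sigma_1/\sigma_2)$. Together with $\gamma_k<b_k\le\frac43\gamma_k$ for $k\ge3$, this gives the two bounds on $C$.

For equal variances, we may take $\sigma=1$. With $\gamma_k=1/V_k^*$, we have $S_2=1$. For $k\ge3$, it follows that $b_k=\gamma_k+O(\gamma_k^2)=1/k+O(k^{-2}\log k)$. Summing over $k$ gives $C=\log K+O(1)$. ∎
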